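# Lower Bounds for Conditions on Known Quantities in Higher-Order Symmetric Duality Involving Cones

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we bound what conditions on known quantities can achieve in strong and converse duality for higher-order Mond–Weir and Wolfe symmetric duals, when the weight vector is a variable of both programs. We use a class of strongly convex–concave quadratic problems satisfying conditions (I)–(V) of Yang, Yang and Yip (*J. Oper. Res. Soc. China* 1:453–465, 2013). For two objectives and the cones $\mathbb R^n_+$ and $\mathbb R^{n+1}_+$, $n\ge6$, we give a sufficient condition of total degree $O(n)$ that involves unknown multipliers. We prove that every sufficient condition made of polynomial inequalities in known quantities needs total degree at least $2^{n-5}$ to cover the same cases. Deciding strong duality in this class is coNP-complete for each fixed number $l\ge2$ of objectives. For unbounded $l$, it is complete for the universal theory of the reals with a single sign constraint, and equivalent to symbolic determinant identity testing with none.

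**Keywords** Multiobjective programming · Higher-order symmetric duality · Strong duality · Converse duality · Elimination of multipliers · Lower bounds

## 1 Introduction

Dantzig et al. [4] formulated symmetric dual nonlinear programs, and Mangasarian [14] introduced duals of higher order. Chen [3] combined the two ideas for multiobjective programs containing support functions, and Agarwal et al. [1] carried these results over to cones. Lee and Kim [11] treated a Mond–Weir pair and a Wolfe pair over cones. Yang et al. [22] objected that an assumption in [11] contains an unknown Lagrange multiplier, and stated strong and converse duality theorems under five conditions on known quantities. Later, Debnath et al. [6] removed a hypothesis from a related theorem. All these papers seek sufficient conditions. We know of no earlier lower bound on the complexity of such conditions.

In these programs the weight vector $\lambda$ is a variable. A strong duality theorem starts from a weakly efficient primal solution with weight $\bar\lambda$ and produces a dual feasible point with the same value. By weak duality, this point is weakly efficient among the dual points with weight $\bar\lambda$. The full assertion is that it is weakly efficient for the dual program itself. Theorem 3.1 of [22] is worded in the full form, while Theorem 4.1 there fixes the weight. Only the full form treats the two programs alike, and it is what we call strong duality. Our examples show that it does not follow from the five conditions and higher-order invexity. This agrees with the known difference between minimax and maximin values of vector functions [8, 16]. The question is which further condition would give it.

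We show that such a condition must either miss cases or be very complex. We work with strongly convex–concave quadratic objectives, second-order Taylor kernels, and cones that are products of lines, half-lines and $\{0\}$. We assume linear independence of the gradients at the saddle point of every positive weight. Let $l$ be the number of objectives and $\sigma$ the number of half-lines. For both types of dual we prove the following.

1. Removing unknown multipliers from a sufficient condition can raise its total degree from linear to exponential, already for $l=2$ (Theorem 3.1).
2. For suitable cones of dimension $O(l)$, every necessary and sufficient polynomial condition on known quantities contains a polynomial of degree at least $2^{l-1}$, however many polynomials it uses (Theorem 3.2).
3. The complexity of deciding strong duality is as follows (Theorem 3.3).

| | $\sigma=0$ | $\sigma$ at most a fixed positive integer | $\sigma$ unbounded |
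|---|---|---|---|
| fixed $l\ge2$ | polynomial | polynomial | coNP-complete |
| $l$ unbounded | equivalent to symbolic determinant identity testing | $\forall\mathbb R$-complete | $\forall\mathbb R$-complete |

The first two results are unconditional. The lower bounds pass to every larger class of problems, while the upper bounds are proved only for the class just described. With the dual weight fixed, the conclusion holds throughout this class. Thus the bounds measure the cost of freeing the weight.

Several ingredients come from earlier work. Skew-symmetric functions were used for self-duality by Mond and Cottle [15], and to represent monotone operators by Krauss [10]. Li et al. [12] realized networks of rectifiers as solution maps of parametric quadratic programs, and used tent maps to show that their Lipschitz constants are hard to compute with one parameter. Sugishita and Carvalho [21] proved NP-completeness of bilevel linear programming with one upper-level variable. Guessing an active set is the usual route to membership in NP; see [18]. Tent maps and repeated squaring are standard in lower bounds for quantifier elimination [2, 5]. Our main construction, Lemma 2.2, places a network inside a saddle function whose weighted value is never negative. The primal solution then stays weakly efficient, whatever the network computes.

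## 2 Notations and Preliminaries

Let $e=(1,\dots,1)^T$, let $e_i$ be the unit vectors, and put $[z]_+=\max\{z,0\}$. Let $\Lambda=\{\lambda\in\mathbb R^l_+:\lambda^Te=1\}$, and let $\Lambda^\circ$ consist of its points with positive coordinates. The positive polar of a cone $Q$ is $Q^*$.

The ordering cone is $K=\mathbb R^l_+$. Thus a feasible point of a minimization (maximization) problem is weakly efficient if no feasible value is smaller (larger) in every coordinate. The sets defining the support functions in [22] are taken to be $\{0\}$.

**Definition 2.1** *Quadratic data* consist of cones $Q_1\subseteq\mathbb R^n$, $Q_2\subseteq\mathbb R^m$ that are products of copies of $\mathbb R$, $\mathbb R_+$ and $\{0\}$, and of quadratic polynomials $f_1,\dots,f_l$ on $\mathbb R^n\times\mathbb R^m$ with $\nabla_{xx}f_i$ positive definite and $\nabla_{yy}f_i$ negative definite. We put $Q=Q_1\times Q_2$ and denote by $\sigma$ the number of its factors $\mathbb R_+$.

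For $\lambda\in\mathbb R^l_+\setminus\{0\}$, let $L_\lambda=\lambda^Tf$ and $\Phi_\lambda=(\nabla_xL_\lambda,-\nabla_yL_\lambda)$. The next lemma is standard.

**Lemma 2.1** *The function $L_\lambda$ has a unique saddle point $\zeta(\lambda)=(x(\lambda),y(\lambda))$ on $Q$, characterized by*
$$\zeta\in Q,\qquad \Phi_\lambda(\zeta)\in Q^*,\qquad \zeta^T\Phi_\lambda(\zeta)=0. \tag{2.1}$$
*It depends continuously on $\lambda$. The saddle value $V(\lambda)=L_\lambda(\zeta(\lambda))$ is positively homogeneous and differentiable, with $\nabla V(\lambda)=f(\zeta(\lambda))$.*

*Proof* By convexity and concavity, (2.1) characterizes saddle points. The Jacobian of $\Phi_\lambda$ has positive definite symmetric part. So $\Phi_\lambda$ is strongly monotone, and (2.1) has exactly one solution [7, Theorem 2.3.3]. If $\mu>0$ is a common modulus of monotonicity for all $\lambda'$ near $\lambda$, then (2.1) gives
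$$\mu\|\zeta(\lambda')-\zeta(\lambda)\|\le\|\Phi_{\lambda'}(\zeta(\lambda))-\Phi_\lambda(\zeta(\lambda))\|,$$
which proves continuity. Homogeneity is clear. The saddle inequalities give
$$(\lambda'-\lambda)^Tf(x(\lambda'),y(\lambda))\le V(\lambda')-V(\lambda)\le(\lambda'-\lambda)^Tf(x(\lambda),y(\lambda')),$$
and the formula for $\nabla V$ follows. $\square$

**Definition 2.2** Quadratic data are *regular* if, for every $\lambda\in\Lambda^\circ$, each of the families $\{\nabla_xf_i(\zeta(\lambda))\}_{i=1}^l$ and $\{\nabla_yf_i(\zeta(\lambda))\}_{i=1}^l$ is linearly independent.

Given twice differentiable kernels $h_i(x,y,p_i)$ and $g_i(u,v,r_i)$, with $p_i\in\mathbb R^m$ and $r_i\in\mathbb R^n$, we write
$$
\begin{aligned}
F_i&=f_i(x,y)+h_i-p_i^T\nabla_{p_i}h_i, & a_i&=\nabla_yf_i(x,y)+\nabla_{p_i}h_i, & a&=\textstyle\sum_i\lambda_ia_i,\\
G_i&=f_i(u,v)+g_i-r_i^T\nabla_{r_i}g_i, & b_i&=\nabla_xf_i(u,v)+\nabla_{r_i}g_i, & b&=\textstyle\sum_i\lambda_ib_i.
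\end{aligned}
$$

**Definition 2.3** The kernels are *admissible* if $h_i$ and $\nabla_{p_i}h_i$ vanish whenever $p_i=0$, if $g_i$ and $\nabla_{r_i}g_i$ vanish whenever $r_i=0$, and if for all arguments
$$G_i+(x-u)^Tb_i\le f_i(x,v)\le F_i+(v-y)^Ta_i. \tag{2.2}$$

Condition (2.2) is higher-order invexity [22, Definition 2.4] of $f_i(\cdot,v)$ and $-f_i(x,\cdot)$ with $\eta(x,u)=x-u$. For $0\le\kappa\le1$, the kernels
$$h_i=\tfrac\kappa2\,p_i^T\nabla_{yy}f_i\,p_i,\qquad g_i=\tfrac\kappa2\,r_i^T\nabla_{xx}f_i\,r_i$$
are admissible. Indeed, with $H=\nabla_{yy}f_i$ and $d=v-y$, the slack in the second inequality of (2.2) is
$$-\tfrac\kappa2(d-p_i)^TH(d-p_i)-\tfrac{1-\kappa}2d^THd\ge0,$$
and the first inequality is checked in the same way. For $\kappa=1$ we call these the *Taylor kernels*. For $\kappa=0$ they give the first-order programs.

**Definition 2.4** A *network* with $k$ nodes consists of strictly lower triangular $k\times k$ matrices $N_1,\dots,N_l$, vectors $c_1,\dots,c_l\in\mathbb R^k$, and a set $S\subseteq\{1,\dots,k\}$ of *rectified* nodes. For $\lambda\in\Lambda$, its state $\xi=\xi(\lambda)$ is defined recursively by
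$$\xi_j=\sum_i\lambda_i(N_i\xi+c_i)_j\quad(j\notin S),\qquad \xi_j=\Big[\sum_i\lambda_i(N_i\xi+c_i)_j\Big]_+\quad(j\in S).$$
Its *output* is $\varphi(\lambda)=\xi_k(\lambda)$.

Since $\lambda^Te=1$, the coefficients of a node can be any affine functions of $\lambda$. Since $z=[z]_+-[-z]_+$, a network with output $\varphi$ can be turned into one with at most $2k$ nodes, all rectified, and output $[\varphi]_+$.

Fix a rational $\varepsilon\in(0,\frac12)$. For $\tau>0$, replacing $\xi_j$ by $\tau^{j-k}\xi_j$ multiplies the entry $(j,j')$ of $N_i$ by $\tau^{j-j'}$, rescales $c_i$, and preserves the output. If $M\ge1$ bounds the absolute values of the entries of the $N_i$, then $\tau=\varepsilon/(kM)$ gives $\|N_i\|\le\varepsilon$. We always apply this scaling, with one $M$ for all members of a bounded family of networks.

To a scaled network we attach the following data. Put
$$X=\{\xi\in\mathbb R^k:\xi_j\ge0\text{ for }j\in S\},\qquad \Gamma_i(\xi)=\xi-N_i\xi-c_i.$$
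Choose $Z=\{0\}^l$ or $\mathbb R^l_+$, and $W=\mathbb R_+$ or $\mathbb R$. Let $Q_1=X\times Z$ and $Q_2=X\times Z\times W$, with variables $x=(x',x'')$ and $y=(y',y'',w)$. Define
$$
\begin{aligned}
f_i(x,y)={}&(x'-y')^T\,\Gamma_i\Big(\frac{x'+y'}2\Big)+\varepsilon wx'_k-\tfrac12w^2\\
&+\tfrac12\|x''\|^2+x''_i-\tfrac12\|y''\|^2-y''_i.
\end{aligned}\tag{2.3}
$$
We call $\lambda\in\Lambda$ a *witness* if $-\varphi(\lambda)\notin W^*$. This means $\varphi(\lambda)>0$ when $W=\mathbb R_+$, and $\varphi(\lambda)\neq0$ when $W=\mathbb R$.

**Lemma 2.2** *The data (2.3) are regular quadratic data, and each $\nabla^2f_i$ is within $2\varepsilon$ of $\operatorname{diag}(I_n,-I_m)$ in the spectral norm. If $\lambda\in\Lambda$ is a witness, then $V(\lambda)>0$. Otherwise $\zeta(\lambda)$ is the point*
$$x'=y'=\xi(\lambda),\qquad x''=y''=0,\qquad w=0, \tag{2.4}$$
*and $f(\zeta(\lambda))=0$, so that $V(\lambda)=0$.*

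*Proof* The quadratic part of $f_i$ is
$$\tfrac12\|x\|^2-\tfrac12\|y\|^2-\tfrac12(x'-y')^TN_i(x'+y')+\varepsilon wx'_k.$$
Each of the last two terms is at most $\frac\varepsilon2(\|x\|^2+\|y\|^2)$ in absolute value. This gives the bound on the Hessians and the required definiteness.

The variables $x''$ and $y''$ are separated from the others, and both vanish at every saddle point. There $\nabla_{x''}f_i=e_i$ and $\nabla_{y''}f_i=-e_i$. Hence the data are regular.

Write $\xi=\xi(\lambda)$ and $\Gamma=\sum_i\lambda_i\Gamma_i$. The recursion for $\xi$ says that
$$\xi\in X,\qquad\Gamma(\xi)\in X^*,\qquad\xi^T\Gamma(\xi)=0. \tag{2.5}$$
At the point (2.4) we have $f=0$ and
$$\Phi_\lambda=(\Gamma(\xi),\ \lambda,\ \Gamma(\xi),\ \lambda,\ -\varepsilon\varphi(\lambda)).$$
So this point satisfies (2.1) if $\lambda$ is not a witness.

Now let $\lambda$ be a witness. The function $B(z)=(z-\xi)^T\Gamma((z+\xi)/2)$ is strictly convex, with $B(\xi)=0$ and $\nabla B(\xi)=\Gamma(\xi)$. By (2.5), it is positive on $X\setminus\{\xi\}$. Write $x(\lambda)=(x',x'')$. Taking $y'=\xi$ and $y''=0$ in the saddle inequality, we obtain
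$$V(\lambda)\ge B(x')+\max_{w\in W}\big(\varepsilon wx'_k-\tfrac12w^2\big).$$
Both terms are nonnegative. The first is positive if $x'\ne\xi$, and the second is positive if $x'=\xi$. $\square$

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the truth of existential first-order sentences over the reals. The class $\forall\mathbb R$ consists of their complements. *Symbolic determinant identity testing* (SDIT) asks, for rational square matrices $A_1,\dots,A_l$, whether $\det(\sum_i\lambda_iA_i)$ is the zero polynomial. Numbers are written in binary.

**Lemma 2.3**

(a) ([19, Proposition 2.6]) *It is $\exists\mathbb R$-complete to decide whether an integer polynomial of degree at most $9$ takes a positive value on $\mathbb R^d$.*

(b) ([17]) *For a fixed number of variables, solvability over the reals of a Boolean combination of sign conditions on densely written rational polynomials is decidable in polynomial time.*

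(c) ([13]) *In time polynomial in $d$ one can construct an acyclic directed graph, with edges labelled by constants or by entries of a $d\times d$ matrix, such that the determinant is the sum over all source–sink paths of the products of the labels.*

## 3 Lower Bounds for Mond–Weir Type Higher-Order Symmetric Duality

In the notation of Sect. 2, the Mond–Weir pair of [22] reads as follows.

**(MHNP)**
$$
\begin{aligned}
&\text{Minimize}&&(F_1,\dots,F_l)\\
&\text{subject to}&&-a\in Q_2^*,\quad y^Ta\ge0,\quad x\in Q_1,\quad\lambda\in\Lambda^\circ.
\end{aligned}
$$

**(MHND)**
$$
\begin{aligned}
&\text{Maximize}&&(G_1,\dots,G_l)\\
&\text{subject to}&&b\in Q_1^*,\quad u^Tb\le0,\quad v\in Q_2,\quad\lambda\in\Lambda^\circ.
\end{aligned}
$$

The variables are $(x,y,\lambda,p)$ and $(u,v,\lambda,r)$, respectively.

**Lemma 3.1** *Let the data be quadratic and the kernels admissible.*

(a) *The value $t$ of a primal feasible point with weight $\lambda$ satisfies $\lambda^Tt\ge V(\lambda)$. For a dual feasible point, $\lambda^Tt\le V(\lambda)$.*

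(b) *For $\lambda\in\Lambda^\circ$, the point $(\zeta(\lambda),\lambda,0)$ is feasible for both programs, with value $f(\zeta(\lambda))$.*

(c) *For regular data and Taylor kernels, every $t$ with $\lambda^Tt=V(\lambda)$ for some $\lambda\in\Lambda^\circ$ is a feasible value of both programs.*

*Proof* If $x\in Q_1$ and $-a\in Q_2^*$, then (2.2) gives
$$V(\lambda)\le L_\lambda(x,y(\lambda))\le\lambda^TF+(y(\lambda)-y)^Ta\le\lambda^TF-y^Ta. \tag{3.1}$$
If $v\in Q_2$ and $b\in Q_1^*$, it gives
$$V(\lambda)\ge L_\lambda(x(\lambda),v)\ge\lambda^TG+(x(\lambda)-u)^Tb\ge\lambda^TG-u^Tb. \tag{3.2}$$
These prove (a). Part (b) follows from (2.1), which also gives $y^Ta=u^Tb=0$ at that point.

For (c), regularity provides $d\in\mathbb R^m$ with
$$d^T\nabla_yf_i(\zeta(\lambda))=t_i-f_i(\zeta(\lambda)),\qquad i=1,\dots,l.$$
Take $x=x(\lambda)$, $y=y(\lambda)+d$ and $p_i=-d$. Since $f_i$ is quadratic,
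$$a_i=\nabla_yf_i(\zeta(\lambda)),\qquad F_i=f_i(x,y)-\tfrac12d^T\nabla_{yy}f_i\,d=t_i.$$
By (2.1), $-a\in Q_2^*$ and $y^Ta=d^Ta=\lambda^Tt-V(\lambda)=0$. So $t$ is a primal value. For the dual, solve the same equations with $\nabla_xf_i$ and $d\in\mathbb R^n$, and take $u=x(\lambda)+d$, $v=y(\lambda)$, $r_i=-d$. Then $G=t$, $b\in Q_1^*$ and $u^Tb=0$. $\square$

**Definition 3.1** An *instance* consists of regular quadratic data, their Taylor kernels, and a weakly efficient solution $(\bar x,\bar y,\bar\lambda,0)$ of (MHNP) with $(\bar x,\bar y)=\zeta(\bar\lambda)$. This solution is the *marked point*. The instance is *positive* if the marked point is weakly efficient for (MHND).

The five conditions of [22, Theorem 3.1] are the following:

- (I) $h_i=g_i=0$, $\nabla_{p_i}h_i=\nabla_yh_i=0$ and $\nabla_xh_i=\nabla_{r_i}g_i$ at $(\bar x,\bar y,0)$;
- (II) each $\nabla_{p_ip_i}h_i$ is nonsingular at the solution;
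- (III) $a_1,\dots,a_l$ are linearly independent at the solution;
- (IV) $\nabla_yh_i=\nabla_{p_i}h_i$ at the solution;
- (V) $K$ is a closed convex cone containing $\mathbb R^l_+$.

Every instance satisfies them. By Lemma 3.1, its marked point is dual feasible with the same value, and is weakly efficient for the dual with $\lambda$ fixed at $\bar\lambda$.

**Lemma 3.2** *For an instance with $t=f(\bar x,\bar y)$, the following are equivalent:*

(i) *the instance is positive;*

(ii) *some weakly efficient solutions of the two programs have equal values;*

(iii) *$f(\zeta(\lambda))=t$ for all $\lambda\in\Lambda$;*

(iv) *$V(\lambda)=\lambda^Tt$ for all $\lambda\in\Lambda$.*

*Proof* Let $t'\in\mathbb R^l$. We claim that no primal value is smaller than $t'$ in every coordinate if and only if $V(\lambda)\ge\lambda^Tt'$ on $\Lambda$. Sufficiency follows from Lemma 3.1(a). If the inequality fails, then by continuity $\gamma=\lambda^Tt'-V(\lambda)>0$ for some $\lambda\in\Lambda^\circ$, and $t'-\gamma e$ is a primal value by Lemma 3.1(c). In the same way, no dual value is larger than $t'$ in every coordinate if and only if $V(\lambda)\le\lambda^Tt'$ on $\Lambda$.

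If (ii) holds with common value $t'$, then $V(\lambda)=\lambda^Tt'$. Lemma 2.1 gives $f(\zeta(\lambda))=t'$ on $\Lambda$, and $\lambda=\bar\lambda$ gives $t'=t$. So (ii) implies (iii). The implications (iii) $\Rightarrow$ (iv) $\Rightarrow$ (i) $\Rightarrow$ (ii) are now immediate. $\square$

**Lemma 3.3** *Suppose that neither $e/l$ nor any point of $\Lambda\setminus\Lambda^\circ$ is a witness for a given network. Then the data (2.3) with $\bar\lambda=e/l$ form an instance, which is positive if and only if there is no witness. These assertions about weak efficiency remain true for all admissible kernels. For a rational network, the instance can be computed in polynomial time.*

*Proof* By Lemma 2.2, the marked point has value $0$ and $V\ge0$. By Lemma 3.1(a), it is weakly efficient for the primal. If there is no witness, then $V=0$, and it is also weakly efficient for the dual.

If there is a witness, then $V$ has a positive maximum on $\Lambda$. This is attained at some $\lambda^*\in\Lambda^\circ$, because $V$ vanishes on $\Lambda\setminus\Lambda^\circ$. Hence $\nabla V(\lambda^*)=f(\zeta(\lambda^*))$ is a multiple of $e$. Taking the inner product with $\lambda^*$ gives $f(\zeta(\lambda^*))=V(\lambda^*)e$. By Lemma 3.1(b), this is a dual value, and all its coordinates are positive.

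Only parts (a) and (b) of Lemma 3.1 were used, so the kernels may be any admissible ones. The scaling and the recursion for $\xi(e/l)$ produce rationals of polynomial length. $\square$

**Definition 3.2** Fix $l$, $Q_1$ and $Q_2$. The *known quantities* of an instance are the coefficients of the $f_i$ and the coordinates of $\bar x,\bar y,\bar\lambda$. A *condition on known quantities* is a Boolean combination of sign conditions on finitely many real polynomials in these numbers. Its *total degree* is the sum of their degrees. A *condition with unknowns* may also contain existentially quantified real variables. A condition is *sufficient* if every instance satisfying it is positive. It is *exact* if, in addition, every positive instance satisfies it.

The usual assumptions of nonsingularity, linear independence and definiteness are expressed by a determinant, a Gram determinant and leading principal minors. So they have total degree polynomial in the dimensions. A condition need only be correct on instances, and may therefore take regularity and primal weak efficiency for granted.

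For $l=2$, consider the following condition with unknown weights, points and multipliers. It is different from the assumption in [11].

**(M)** The function $f_1-f_2$ is affine, and there exist $\alpha^j\in\Lambda$, $\zeta^j\in Q$ and $\delta^j\in Q^*$, $j=0,1,2,3$, with $\alpha^0=e_2$, $\alpha^3=e_1$ and
$$\Phi_{\alpha^j}(\zeta^j)=\delta^j,\qquad f(\zeta^j)=f(\bar x,\bar y),\qquad j=0,1,2,3, \tag{3.3}$$
$$(\zeta^{j-1}+\zeta^j)^T(\delta^{j-1}+\delta^j)=0,\qquad j=1,2,3. \tag{3.4}$$

Affinity of $f_1-f_2$ is the vanishing of one sum of squares. The rest consists of $O(n+m)$ relations of degree at most three. Thus (M) has total degree $O(n+m)$.

**Theorem 3.1** (Elimination of Multipliers) *Let $l=2$. Condition (M) is sufficient. For $n\ge6$, $Q_1=\mathbb R^n_+$ and $Q_2=\mathbb R^{n+1}_+$, there is a family of instances indexed by $\theta\in[0,1]$ with the following properties.*

(i) *The positive members form a set of measure $\frac12$, and all of them satisfy (M).*

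(ii) *A sufficient condition on known quantities of total degree $D$ holds on at most a fraction $D\,2^{5-n}$ of this set.*

*In particular, every sufficient condition on known quantities that holds at all instances satisfying (M) has total degree at least $2^{n-5}$.*

*Proof* Assume (M) and put $t=f(\bar x,\bar y)$. Since $f_1-f_2$ is affine, $\Phi_\lambda(\zeta)$ is affine in $(\lambda,\zeta)\in\Lambda\times\mathbb R^{n+m}$. Fix $j\in\{1,2,3\}$. For $\nu\in[0,1]$, let $\alpha_\nu=(1-\nu)\alpha^{j-1}+\nu\alpha^j$, and define $\zeta_\nu$ and $\delta_\nu$ likewise. Then $\Phi_{\alpha_\nu}(\zeta_\nu)=\delta_\nu$. The four products in (3.4) are nonnegative, so they all vanish. Hence $\zeta_\nu^T\delta_\nu=0$ and $\zeta_\nu=\zeta(\alpha_\nu)$. By Lemma 2.1,
$$\frac{d}{d\nu}\big(V(\alpha_\nu)-\alpha_\nu^Tt\big)=(\alpha^j_1-\alpha^{j-1}_1)\big[(f_1-f_2)(\zeta_\nu)-(t_1-t_2)\big].$$
The bracket is affine in $\nu$ and vanishes at $0$ and $1$, by (3.3). So $V(\alpha_\nu)-\alpha_\nu^Tt$ keeps its initial value $0$. The three segments cover $\Lambda$, and the instance is positive by Lemma 3.2.

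Now put $d=n-5$. Let $\psi(z)=2z-[4z-2]_+$ be the tent map of $[0,1]$, and $\psi^j$ its $j$th iterate. Consider the network with the $d+3$ rectified nodes
$$
\begin{aligned}
&\xi_1=[2\lambda_1-1]_+,\qquad \xi_2=[3\lambda_1-2]_+,\\
&\xi_{j+2}=[4z_{j-1}-2\rho]_+\quad(1\le j\le d),\qquad \xi_{d+3}=[2z_d-\rho]_+.
\end{aligned}
$$
Here
$$\rho=3(\xi_1-\xi_2),\qquad z_0=\theta\rho,\qquad z_j=2z_{j-1}-\xi_{j+2}$$
are abbreviations for linear forms in the nodes, with coefficients affine in $\theta$. We have $\rho=3[\min\{2\lambda_1-1,1-\lambda_1\}]_+$. By induction $z_j=\rho\,\psi^j(\theta)$, so
$$\varphi(\lambda)=\rho\,[2\psi^d(\theta)-1]_+.$$

Take $Z=\mathbb R^2_+$ and $W=\mathbb R_+$, which gives the stated cones. Since $\rho=0$ at $\lambda_1=0,\frac12,1$, Lemma 3.3 applies. The instance is positive exactly when $\theta$ lies in
$$E=\{\theta\in[0,1]:\psi^d(\theta)\le\tfrac12\}.$$
The function $\psi^d$ takes the values $0$ and $1$ alternately at the multiples of $2^{-d}$, and is affine between them. So $E$ consists of two end intervals of length $2^{-d-1}$ and $2^{d-1}-1$ inner intervals of length $2^{-d}$. These intervals are closed and disjoint, and their total length is $\frac12$.

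Let $\theta\in E$. Then $\zeta(\lambda)$ is given by (2.4) for all $\lambda$. Each node after the second is a constant multiple of $\rho$. Hence $\zeta(\lambda)$ is affine between consecutive weights among those with $\lambda_1=0,\frac12,\frac23,1$. Take these weights as $\alpha^0,\dots,\alpha^3$, and put $\zeta^j=\zeta(\alpha^j)$ and $\delta^j=\Phi_{\alpha^j}(\zeta^j)$. Then (3.3) holds, and (3.4) follows from (2.1) at the midpoints of the three segments. This proves (i).

For every $\theta$, the marked point has $\bar x=0$, $\bar y=0$ and $\bar\lambda=e/2$. So all known quantities are affine in $\theta$. Restrict a sufficient condition of total degree $D$ to the family. Let $R$ be the set of real zeros of those restricted polynomials that are not identically zero. Then $|R|\le D$, and the truth value of the condition is constant on each component of $(0,1)\setminus R$.

A component on which the condition holds lies, with its endpoints, in one interval of $E$. That interval then contains at least two points of $R$ if it is an inner interval, and at least one if it is an end interval. The condition therefore holds on a set of measure at most $D\,2^{-d-1}$. This proves (ii). $\square$

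Theorem 3.1 leaves open conditions made of very many polynomials of low degree, such as conditions on all minors of a matrix. In general these cannot be exact either.

**Theorem 3.2** (Degree of Exact Conditions) *For each $l\ge2$, there are cones $Q_1\subseteq\mathbb R^{4l}$ and $Q_2\subseteq\mathbb R^{4l+1}$ as in Definition 2.1 for which every exact condition on known quantities contains a polynomial of degree at least $2^{l-1}$.*

*Proof* For $\theta\in(0,1)^2$, put
$$q_1=\lambda_1-\theta_1\lambda_l,\qquad q_j=\lambda_j\lambda_l-\lambda_{j-1}^2\quad(1<j<l),\qquad q_l=\theta_2\lambda_l^2-\lambda_{l-1}^2.$$
Use $2l$ unrectified nodes for the $\lambda_j$ and the $q_j$. Compute their minimum $\varphi=\min_jq_j=\mu_1$ from
$$\mu_l=q_l,\qquad\mu_j=\mu_{j+1}-[\mu_{j+1}-q_j]_+,$$
with $l-1$ rectified nodes and one unrectified output node. With $Z=\mathbb R^l_+$ and $W=\mathbb R_+$, this gives $n=4l$ and $m=4l+1$.

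At $e/l$ we have $q_l<0\le q_j$ for $j<l$. So $e/l$ is not a witness, and all rectified nodes vanish there. Consequently all known quantities are affine in $\theta$.

If all $q_j$ are positive at $\lambda\in\Lambda$, then $\lambda\in\Lambda^\circ$. With $s_j=\lambda_j/\lambda_l$, these inequalities read
$$s_1>\theta_1,\qquad s_j>s_{j-1}^2\quad(1<j<l),\qquad\theta_2>s_{l-1}^2.$$
They are solvable exactly when $\theta_2>\theta_1^{D}$, where $D=2^{l-1}$. By Lemma 3.3, we obtain instances that are positive exactly when $\theta_2\le\theta_1^D$.

Restrict an exact condition to this family. Its truth value is not locally constant at any point of the curve $\theta_2=\theta_1^D$. Hence one of its restricted polynomials $P\not\equiv0$ vanishes at infinitely many points of the curve. Then $P(\theta_1,\theta_1^D)\equiv0$, so $\theta_2-\theta_1^D$ divides $P$, and $\deg P\ge D$. $\square$

We next consider arbitrary tests. Let SD be the problem of deciding whether an instance with rational known quantities is positive. The input is promised to be an instance. Thus an upper bound refers to a procedure that is correct on all instances, and a reduction to SD must always produce an instance. For $l=1$, every instance is positive by Lemma 3.2.

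**Theorem 3.3** (Complexity of Strong Duality)

(a) *For each fixed $l\ge2$, SD is coNP-complete. It remains so when the cones are nonnegative orthants and all $f_i$ have the same Hessian.*

(b) *For each fixed $l$, SD can be solved in time $2^\sigma$ times a polynomial in the input length.*

(c) *If $l$ is part of the input, SD is $\forall\mathbb R$-complete. It remains so when $\sigma=1$.*

(d) *If $l$ is part of the input and $\sigma=0$, SD and SDIT reduce to each other in polynomial time.*

*Proof* Write $t=f(\bar x,\bar y)$. We begin with the upper bounds. By Lemma 3.2, an instance is positive exactly when $f(\zeta)=t$ for all $\lambda\in\Lambda$ and all $\zeta$ satisfying (2.1). This is a universal sentence, so SD belongs to $\forall\mathbb R$.

Let $l$ be fixed. Consider the $2^\sigma$ sets $J$ of coordinates that contain every factor $\mathbb R$ of $Q$ and no factor $\{0\}$. Let $\zeta_J(\lambda)$ solve
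$$\zeta_j=0\quad(j\notin J),\qquad \Phi_\lambda(\zeta)_j=0\quad(j\in J).$$
The matrix of this system has positive definite symmetric part, so its determinant is positive on $\Lambda$. By Cramer's rule, the coordinates of $\zeta_J$ are quotients of polynomials in $\lambda$ of degree at most $n+m$. Since $l$ is fixed, interpolation computes them in polynomial time.

By (2.1) and Lemma 3.2, the instance is not positive exactly when, for some $J$, the system
$$\lambda\in\Lambda,\qquad\zeta_J(\lambda)\in Q,\qquad\Phi_\lambda(\zeta_J(\lambda))\in Q^*,\qquad f(\zeta_J(\lambda))\ne t$$
is solvable. After clearing denominators, Lemma 2.3(b) decides this in polynomial time. Guessing $J$ shows that SD belongs to coNP. Trying every $J$ proves (b).

Let $\sigma=0$. Delete the coordinates belonging to factors $\{0\}$, and write
$$L_\lambda(\zeta)-\lambda^Tt=\tfrac12\zeta^TH(\lambda)\zeta+\beta(\lambda)^T\zeta+\gamma(\lambda).$$
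Here $H,\beta,\gamma$ are linear in $\lambda$, and $H(\lambda)$ is symmetric and nonsingular on $\Lambda$. The saddle point is $-H^{-1}\beta$, so
$$\det\begin{pmatrix}H(\lambda)&\beta(\lambda)\\ \beta(\lambda)^T&2\gamma(\lambda)\end{pmatrix}=2\det H(\lambda)\,\big(V(\lambda)-\lambda^Tt\big).$$
The left side is a homogeneous polynomial, so it vanishes on $\Lambda$ exactly when it is the zero polynomial. By Lemma 3.2, SD reduces to SDIT.

For the lower bound in (a), take a 3-SAT formula in $d$ variables, and put
$$\rho(\lambda)=(l+1)\big[\min\{\lambda_1-\lambda_2,\lambda_2,\dots,\lambda_l\}\big]_+.$$
This function maps $\Lambda$ onto $[0,1]$, and vanishes at $e/l$ and on $\Lambda\setminus\Lambda^\circ$. Let $z_1=\rho$ and $z_{j+1}=\psi(z_j)$. Give the $j$th variable the score $z_j-\frac12$, and its negation the score $\frac12-z_j$. Give each clause the largest score of its literals. Let $\varphi$ be the minimum of $\rho$ and all clause scores.

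If $\varphi(\lambda)>0$, the formula is satisfied by making the $j$th variable true exactly when $z_j>\frac12$. Conversely, $\psi$ maps both $(0,\frac12)$ and $(\frac12,1)$ onto $(0,1)$. Choosing $z_d,z_{d-1},\dots,z_1$ in turn, we can realize any pattern of strict signs of the $z_j-\frac12$ with $z_1\in(0,1)$. So a satisfying assignment yields $\lambda$ with $\varphi(\lambda)>0$.

Since $\min\{z,z'\}=z-[z-z']_+$ and $\max\{z,z'\}=z+[z'-z]_+$, a network of polynomial size computes $\varphi$. It has $N_1=\dots=N_l$, because $\lambda$ never multiplies a node. Make all nodes rectified, and take $Z=\mathbb R^l_+$ and $W=\mathbb R_+$. Lemma 3.3 gives an instance with orthants and a common Hessian. It is positive exactly when the formula is unsatisfiable.

For the lower bound in (c), let $q$ be an integer polynomial of degree at most $9$ in $d\ge1$ variables. Put $l=2d+1$ and
$$\varphi(\lambda)=(\lambda_1-\lambda_2)^2\,\lambda_1\cdots\lambda_l\cdot\lambda_l^9\,q\Big(\frac{\lambda_1-\lambda_{d+1}}{\lambda_l},\dots,\frac{\lambda_d-\lambda_{2d}}{\lambda_l}\Big).$$
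Each monomial of $q$ contributes a constant times a product of $l+11$ linear forms. So $\varphi$ is a polynomial, computed by a network of polynomial size without rectified nodes. It vanishes at $e/l$ and on $\Lambda\setminus\Lambda^\circ$.

As $\lambda$ ranges over $\Lambda^\circ$, the argument of $q$ ranges over $\mathbb R^d$. The weights at which $q$ is positive form an open subset of $\Lambda^\circ$. If it is nonempty, it contains a point with $\lambda_1\ne\lambda_2$. Take $Z=\{0\}^l$ and $W=\mathbb R_+$. Lemma 3.3 gives an instance with $\sigma=1$ that is positive exactly when $q\le0$ on $\mathbb R^d$. Now apply Lemma 2.3(a).

For the lower bound in (d), let $A_1,\dots,A_l$ be given. Adding a zero matrix if necessary, we may assume $l\ge2$. Order the vertices of the graph in Lemma 2.3(c) topologically, and let each vertex hold the sum over the paths reaching it from the source. This is a network without rectified nodes that computes $\det(\sum_i\lambda_iA_i)$. With $l+1$ further nodes we obtain
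$$\varphi(\lambda)=(\lambda_1-\lambda_2)\,\lambda_1\cdots\lambda_l\,\det\Big(\sum_i\lambda_iA_i\Big).$$
Take $Z=\{0\}^l$ and $W=\mathbb R$. Lemma 3.3 gives an instance with $\sigma=0$ that is positive exactly when $\varphi$ vanishes on $\Lambda$. This happens exactly when the determinant is the zero polynomial. $\square$

**Corollary 3.1**

(a) *Unless $\mathrm P=\mathrm{NP}$, every sufficient condition testable in polynomial time misses some positive instance with two objectives.*

(b) *Unless $\exists\mathbb R=\forall\mathbb R$, no algorithm can write down, from $l,Q_1,Q_2$ and in time polynomial in $l+n+m$, an exact condition with unknowns and integer coefficients.*

(c) *For $\sigma=0$, SD has a randomized polynomial-time test. A deterministic one would imply that NEXP has no Boolean circuits of polynomial size or that the permanent has no arithmetic formulas of polynomial size.*

*Proof* Part (a) follows from Theorem 3.3(a). In (b), substituting the known quantities would reduce SD to an existential sentence. Theorem 3.3(c) would then give $\forall\mathbb R\subseteq\exists\mathbb R$, and equality follows by taking complements. The two assertions in (c) are known for SDIT, by [20] and [9] respectively, and Theorem 3.3(d) transfers them. $\square$

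By Lemma 3.3, the examples behind all these lower bounds keep their answers under any other admissible kernels, including those of the first-order pair. By Lemma 2.2, their Hessians can be taken arbitrarily close to $\operatorname{diag}(I_n,-I_m)$.

For converse duality, exchange the roles of the two programs in Definition 3.1. The marked point is then assumed weakly efficient for the dual, and the instance is positive if it is weakly efficient for the primal.

**Theorem 3.4** (Converse Duality) *Theorems 3.1–3.3 and Corollary 3.1 hold for converse duality, with the roles of $Q_1$ and $Q_2$ exchanged.*

*Proof* Exchange the cones and put
$$\tilde f_i(y,x)=-f_i(x,y),\qquad\tilde h_i(y,x,r)=-g_i(x,y,r),\qquad\tilde g_i(y,x,p)=-h_i(x,y,p).$$
The new primal is the old dual with its objective negated, and the new dual is the old primal with its objective negated. This involution preserves regularity, Taylor kernels, condition (M), $l$ and $\sigma$. It only permutes the known quantities and changes some of their signs. $\square$

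## 4 Lower Bounds for Wolfe Type Higher-Order Symmetric Duality

In the same notation, the Wolfe pair of [22] reads as follows. Its weights may have zero coordinates.

**(WHNP)**
$$
\begin{aligned}
&\text{Minimize}&&(F_1-y^Ta,\dots,F_l-y^Ta)\\
&\text{subject to}&&-a\in Q_2^*,\quad x\in Q_1,\quad\lambda\in\Lambda.
\end{aligned}
$$

**(WHND)**
$$
\begin{aligned}
&\text{Maximize}&&(G_1-u^Tb,\dots,G_l-u^Tb)\\
&\text{subject to}&&b\in Q_1^*,\quad v\in Q_2,\quad\lambda\in\Lambda.
\end{aligned}
$$

Instances and positive instances are defined as in Definition 3.1, with this pair and with $\bar\lambda\in\Lambda^\circ$.

**Theorem 4.1** (Strong Duality) *The Wolfe pair and the Mond–Weir pair have the same instances and the same positive instances. Hence Theorems 3.1–3.3 and Corollary 3.1 hold for (WHNP) and (WHND). Lemma 3.3 also holds for this pair, with all admissible kernels.*

*Proof* Inequalities (3.1) and (3.2) are valid for every $\lambda\in\Lambda$. Since $\lambda^Te=1$, their right sides are the weighted Wolfe objectives. This gives Lemma 3.1(a) for the Wolfe pair.

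The points constructed in Lemma 3.1(b) and (c) satisfy $y^Ta=0$ in the primal and $u^Tb=0$ in the dual. They are therefore feasible for the Wolfe programs with unchanged values. So all of Lemma 3.1 holds for this pair.

The proofs of Lemmas 3.2 and 3.3 use the programs only through Lemma 3.1. In particular, for either pair, with regular data and Taylor kernels, the point $(\zeta(\bar\lambda),\bar\lambda,0)$ with value $t$ is weakly efficient for the primal exactly when $V(\lambda)\ge\lambda^Tt$ on $\Lambda$. It is weakly efficient for the dual exactly when $V(\lambda)\le\lambda^Tt$ on $\Lambda$. The assertions follow. $\square$

**Theorem 4.2** (Converse Duality) *Theorem 3.4 holds for (WHNP) and (WHND).*

*Proof* The involution in the proof of Theorem 3.4 exchanges the two Wolfe programs and negates their objectives. Apply Theorem 4.1. $\square$
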